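# A Short Convergence Proof for Regularized Actor-Critic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Suttle, Yang, Zhang and Liu that regularized policy evaluation with linear features converges with probability one. Taking the logarithm of one plus the squared error makes the Markov noise bounded, and conditioning on a fixed number of steps in the past then averages it out. The proof allows all Robbins–Monro stepsizes, all regularizers, and a slowly changing policy. We also show that the accompanying theorem on policy improvement is false as stated, and we prove a corrected version with the same tools.

## 1 Introduction

Regularized actor-critic methods learn a value function and a policy from a single trajectory, so their analysis must control noise that is both Markovian and proportional to the size of the iterates. Suttle, Yang, Zhang and Liu [1] state a convergence result for such methods in two parts. Their Theorem 4.1 says that the critic converges almost surely (a.s.) under a fixed policy. Their Theorem 5.1 says that the actor converges a.s. to a stationary point of a projected ODE. The proofs quote a stability theorem and a convergence theorem from the ODE method [2], together with the Kushner–Clark lemma [3].

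Several other routes to convergence of a linear critic are known. Tsitsiklis and Van Roy [4] apply a general theorem based on the Poisson equation. The ODE method under Markov noise first proves boundedness by rescaling the iterates [5, 6]. Two more direct arguments are closest to ours. The first cuts time into growing blocks, proves a supermartingale inequality at their endpoints, and then controls the iterates inside each block [7, Proposition 4.8], [8]. It has been formally verified for stepsizes $(t+2)^{-\nu}$ with $2/3<\nu<1$ [9]. The second adds a Poisson-equation correction to a Lyapunov function and applies almost-supermartingale convergence [10]. It is stated for power-law stepsizes, and its remainder involves differences of consecutive stepsizes, which [1] does not restrict. The papers [8, 10] also obtain rates and treat nonlinear updates, which we do not.

Our proof for the critic is a one-step inequality for $\log(1+\|\text{error}\|^2)$ followed by two short lemmas. It needs no ODE, Poisson equation, time blocks, mixing rate, Robbins–Siegmund theorem, or preliminary proof of boundedness. From probability it uses only the convergence of finite ergodic chains and of $L^2$-bounded martingales.

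The ingredients have precedents. Passing to a logarithm and a direction is Khasminskii's device for linear systems [11]. Conditioning on an earlier time is used in finite-time analyses of temporal difference learning [12, 13] and in adaptive Monte Carlo [14]. Last-exit estimates go back at least to [15]. Our contribution is the combination: after the logarithm is taken, a fixed lag is enough for almost sure convergence.

Sections 2 and 3 give the setting. Section 4 establishes Theorem 4.1 of [1] at full strength, with the proof in Appendices A.1 and A.2. Theorem 5.1 of [1] cannot be proved as stated: Appendix A.3 gives three counterexamples, with three different causes. Section 5 proves it under hypotheses that exclude these causes.

## 2 Regularized Markov Decision Processes

### 2.1 Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, with transition probabilities $p(s'|s,a)$, rewards $r(s,a)$ and discount factor $\gamma\in[0,1)$. Write $y=(s,a)$ and $y'=(s',a')$ for elements of $\mathcal Y=\mathcal S\times\mathcal A$. A policy $\pi_\theta$ defines the transition matrix
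$$P_\theta(y,y')=p(s'|s,a)\,\pi_\theta(a'|s').$$
Here $p$ is the kernel that generates the samples. If the trajectory is restarted from a distribution $\xi$, as in [1, Section 3], read $\gamma p+(1-\gamma)\xi$ for $p$ throughout.

### 2.2 Regularized MDPs

A regularizer [16] is a real function $\Omega$ on the distributions over $\mathcal A$. With
$$R_\theta(y,y')=r(y)-\gamma\,\Omega(\pi_\theta(\cdot|s')),$$
the regularized Bellman operator is
$$[T_\theta q](y)=\sum_{y'}P_\theta(y,y')\big(R_\theta(y,y')+\gamma q(y')\big).$$

For a fixed policy, $\Omega$ may be arbitrary. When $\theta$ varies, we use only that $R_\theta$ is Lipschitz in $\theta$. Under Assumption 3.1 below, this holds for the negative entropy. It also holds for the variant $R_\theta(y,y')=r(y)-\gamma\pi_\theta(a|s)\log\pi_\theta(a|s)$ printed in [1, Section 3], so both are covered.

## 3 Actor-Critic Algorithm for Entropy-Regularized MDPs

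Let $\phi:\mathcal Y\to\mathbb R^K$ be a feature map, and let $\Gamma$ be the Euclidean projection onto a compact convex set $U\subset\mathbb R^l$. Define
$$G(\theta,\omega;y,y')=\big(R_\theta(y,y')+\gamma\phi(y')^T\omega-\phi(y)^T\omega\big)\phi(y),$$
$$\psi(\theta,\omega;y)=\big(\phi(y)^T\omega-\log\pi_\theta(a|s)-1\big)\nabla\log\pi_\theta(a|s).$$
Starting from given $\omega_0$ and $\theta_0\in U$, the algorithm of [1] is
$$\omega_{t+1}=\omega_t+\alpha_t\,G(\theta_t,\omega_t;y_t,y_{t+1}),\tag{1}$$
$$\theta_{t+1}=\Gamma\big(\theta_t+\beta_t\,\psi(\theta_t,\omega_t;y_t)\big).\tag{2}$$
Given $\mathcal F_t=\sigma(y_0,\dots,y_t)$, the pair $y_{t+1}$ has law $P_{\theta_t}(y_t,\cdot)$. The stepsizes are deterministic and positive, with
$$\sum\alpha_t=\sum\beta_t=\infty,\qquad \sum(\alpha_t^2+\beta_t^2)<\infty,\qquad \beta_t/\alpha_t\to0.$$
A fixed policy is the case in which $U$ is a single point. All our numbered assumptions are made in [1].

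**Assumption 3.1.** The policy is continuously differentiable in $\theta$, and $\pi_\theta(a|s)\ge\varepsilon>0$ for all $s$, $a$ and $\theta\in U$.

**Assumption 3.2.** Each $P_\theta$ is ergodic, that is, irreducible and aperiodic.

Let $\nu_\theta$ be the stationary distribution, and put
$$E_\theta f=\sum_{y,y'}\nu_\theta(y)P_\theta(y,y')f(y,y').$$
The formula $\nu_\theta=\mathbf 1^T(I-P_\theta+\mathbf 1\mathbf 1^T)^{-1}$ shows that $\nu_\theta$ is Lipschitz in $\theta$. Since $P_\theta\ge\varepsilon P_{\theta_0}$ entrywise, there are $m\ge 1$ and $\kappa>0$ such that, for all $\theta,y,y'$ and $t\ge m$,
$$P_\theta^m(y,y')\ge\kappa,\qquad \Pr(y_t=y\mid\mathcal F_{t-m})\ge\kappa.\tag{3}$$
Thus $P_\theta^m$ contracts total variation distance by the factor $1-\kappa$. It follows that $P_\theta^k(y,\cdot)\to\nu_\theta$ uniformly in $\theta$ and $y$, and that $\nu_\theta\ge\kappa$.

Bounds written $O(\cdot)$ and $o(\cdot)$ are uniform over sample paths unless a path has been fixed.

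## 4 Policy Evaluation for General Regularizers

Let $\Phi$ be the matrix with rows $\phi(y)^T$, and let $N_\theta=\operatorname{diag}(\nu_\theta)$. Let $\Pi_\theta$ be the orthogonal projection onto the column space of $\Phi$ for the inner product defined by $N_\theta$.

**Assumption 4.1.** The matrix $\Phi$ has rank $K$.

**Theorem 4.1.** *For each $\theta$, the projected Bellman equation*
$$\Phi\omega=\Pi_\theta T_\theta(\Phi\omega)\tag{4}$$
*has a unique solution $\omega^*(\theta)$. Under a fixed policy $\pi_\theta$, the iterates (1) converge a.s. to $\omega^*(\theta)$.*

*More generally, if $\theta_t$ is any adapted sequence in $U$ with $\theta_{t+1}-\theta_t=o(\alpha_t)$, then $\omega_t-\omega^*(\theta_t)\to0$ a.s.*

The fixed-policy statement is Theorem 4.1 of [1]. The idea of the proof is that, for the error $e_t$, the first-order change in $\log(1+\|e_t\|^2)$ depends on $e_t$ only through the direction of the vector $(1,e_t)$. This direction moves by $O(\alpha_t)$ per step, however large the error is, so the chain has time to mix while it barely changes.

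## 5 Policy Improvement with Entropy Regularization

Put $g(\theta,y)=\psi(\theta,\omega^*(\theta);y)$ and $h(\theta)=\sum_y\nu_\theta(y)g(\theta,y)$. Both are continuous, since $\omega^*$ is Lipschitz by Appendix A.1. Up to a constant change of speed, the actor ODE of [1] is
$$\dot x=\hat\Gamma_x(h(x)),\qquad \hat\Gamma_x(v)=\lim_{\epsilon\downarrow0}\frac{\Gamma(x+\epsilon v)-x}{\epsilon}.\tag{5}$$
We use the standard fact that $\hat\Gamma_x(v)$ is the projection of $v$ onto the tangent cone of $U$ at $x$ [17, Section III.5.3].

A solution of (5) is an absolutely continuous curve in $U$ that satisfies it almost everywhere. Let $Z=\{x\in U:\hat\Gamma_x(h(x))=0\}$ be the set of stationary points. Let $\bar\theta$ be the piecewise linear curve that takes the value $\theta_t$ at time $\sum_{j<t}\beta_j$ and equals $\theta_0$ at negative times.

**Theorem 5.1.** *Almost surely on the event $\{\sup_t\|\omega_t\|<\infty\}$, the iterates (1)–(2) have the following properties.*

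*(a) Every sequence $\sigma_n\to\infty$ has a subsequence along which $\bar\theta(\sigma_n+\cdot)$ converges locally uniformly to a solution $x:\mathbb R\to U$ of (5).*

*(b) If a compact set $Q$ is Lyapunov stable for (5) and attracts every solution, then $\operatorname{dist}(\theta_t,Q)\to0$.*

*(c) If $h=\nabla J$ for a $C^1$ function $J$, and $J(Z)$ has empty interior, then $\operatorname{dist}(\theta_t,Z)\to0$. If $h=\nabla J$ and $Z$ is countable, then $\theta_t$ converges to a point of $Z$.*

Part (b) is the Kushner–Clark conclusion, with its stability hypothesis read globally. The plan of taking limits of time shifts comes from [3], and the condition on $J(Z)$ is familiar from [18]. We identify the limits through the integral inequality used for monotone evolution equations [19]. This avoids tracking the projection terms, which is delicate in general [20].

*Proof.* (a) It suffices to work on $\{\sup_t\|\omega_t\|\le M\}$ for each integer $M$. Modify the algorithm by skipping (2) whenever $\|\omega_t\|>M$. This changes nothing on that event, and it makes $\theta_{t+1}-\theta_t=O(\beta_t)=o(\alpha_t)$ on all paths. Hence Theorem 4.1 applies. So does Lemma A.1, with weights $\beta_t$ and
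$$f_t(y,y')=\langle g(\theta_t,y),\theta_t-z\rangle.$$
Fix a path in the event on which their conclusions hold for all rational $\eta>0$ and all $z$ in a countable dense subset of $U$.

On this path $\psi(\theta_t,\omega_t;y_t)=g(\theta_t,y_t)+o(1)$. Since $\Gamma$ is nonexpansive, for large $t$ we have
$$\|\theta_{t+1}-z\|^2-\|\theta_t-z\|^2\le2\beta_t\big(\langle h(\theta_t),\theta_t-z\rangle+\zeta_t+2\eta\big),$$
where $\sum\beta_t\zeta_t$ converges. The curve $\bar\theta$ is Lipschitz, so the Arzelà–Ascoli theorem gives a subsequential limit $x$ of its shifts. Sum the inequality over the steps in $[\sigma_n+\tau,\sigma_n+\tau']$, let $n\to\infty$, and then let $\eta\to0$. The $\zeta$-terms vanish by the Cauchy criterion, and the $h$-terms are Riemann sums. Thus
$$\|x(\tau')-z\|^2-\|x(\tau)-z\|^2\le2\int_\tau^{\tau'}\langle h(x(u)),x(u)-z\rangle\,du\tag{6}$$
for all $\tau<\tau'$ and, by continuity, all $z\in U$.

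Wherever $x$ is differentiable, (6) gives $\langle h(x)-\dot x,z-x\rangle\le0$ for all $z\in U$. So $h(x)-\dot x$ lies in the normal cone at $x$. It is orthogonal to $\dot x$, because both $\dot x$ and $-\dot x$ lie in the tangent cone. Therefore $x$ solves (5), and
$$\langle h(x),\dot x\rangle=\|\dot x\|^2.\tag{7}$$
Note also that every limit point of $\theta_t$ equals $x(0)$ for some such limit $x$.

(b) Given $\epsilon>0$, choose $\delta>0$ so that solutions starting within $\delta$ of $Q$ stay within $\epsilon$ of $Q$. A subsequence of the curves $x(\cdot-n)$ converges to a Lipschitz curve satisfying (6). That curve is a solution, so it approaches $Q$. Hence $x$ is within $\delta$ of $Q$ at some negative time, and $\operatorname{dist}(x(0),Q)\le\epsilon$.

(c) By (7), $\frac{d}{d\tau}J(x)=\|\dot x\|^2$. Suppose that $\liminf J(\bar\theta)<\ell'<\ell<\limsup J(\bar\theta)$. Then there are intervals $[\sigma_n,\sigma_n']$, with $\sigma_n\to\infty$, on which $J(\bar\theta)$ passes from $\ell$ to $\ell'$ without exceeding $\ell$. Their lengths are at least some $T>0$, because $J(\bar\theta)$ is Lipschitz. A limit $x$ of the corresponding shifts has $J(x(T))\le\ell=J(x(0))$. So $x$ is constant on $[0,T]$, and $\ell\in J(Z)$.

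Since $J(Z)$ contains no interval, $J(\bar\theta)$ must converge. Every limit $x$ then has $J(x)$ constant, so $x$ is constant and lies in $Z$. Finally, the limit points of $\theta_t$ form a connected set, because $U$ is compact and $\theta_{t+1}-\theta_t\to0$. If this set is countable, it is a single point. ∎

Boundedness of the critic does not follow from the fixed-policy theorem, since a large $\omega_t$ can make the actor move quickly. It does hold for the usual stepsizes. The proof uses a telescoping bound of the kind found in worst-case analyses of temporal difference learning [21].

**Theorem 5.2.** *If $\sum|\alpha_{t+1}-\alpha_t|<\infty$, in particular if $\alpha_t$ is nonincreasing, then the iterates (1)–(2) satisfy $\sup_t\|\omega_t\|<\infty$ a.s.*

*Proof.* Put $D_t=1+\|\omega_t\|^2$, $z_t=\omega_t/\sqrt{D_t}$ and $X_t=(\phi(y_t)^Tz_t)^2$. However the actor moves, $\omega_{t+1}-\omega_t=O(\alpha_t\sqrt{D_t})$, and so $z_{t+1}-z_t=O(\alpha_t)$. For real numbers $q,q',R$,
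$$2q(R+\gamma q'-q)\le\gamma q'^2-q^2+R^2/(1-\gamma).$$
Take $q=\phi(y_t)^T\omega_t$ and $q'=\phi(y_{t+1})^T\omega_t$. Using $\log u\le u-1$, we get, for a constant $C$,
$$\log D_{t+1}-\log D_t\le\alpha_t\big(\gamma(X_{t+1}-X_t)-(1-\gamma)X_t+C/D_t+o(1)\big).$$
The series $\sum\alpha_t(X_{t+1}-X_t)$ converges by summation by parts. The series $\sum\alpha_t(X_t-E[X_t|\mathcal F_{t-m}])$ converges a.s., as in Lemma A.1. By (3) and Assumption 4.1, for some $c>0$,
$$E[X_t|\mathcal F_{t-m}]\ge\kappa\|\Phi z_{t-m}\|^2-o(1)\ge c(1-1/D_t)-o(1).$$
Lemma A.2 therefore applies to $\log D_t$, with $\eta=(1-\gamma)c/2$ and a sufficiently large level $\ell$. ∎

In particular, the conclusion of [1, Theorem 5.1] holds when $h$ is a gradient, $Z$ is countable and $\alpha_t$ is nonincreasing. The first condition is asserted in [1], but it can fail for a biased critic. The other two are not assumed there. Appendix A.3 exhibits a failure associated with each.

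## 6 Conclusion

A logarithmic Lyapunov function and a fixed lag suffice to prove almost sure convergence of regularized linear policy evaluation, even under a slowly changing policy. The same two lemmas give a corrected convergence theorem for the actor. The argument is qualitative and uses finiteness of the state-action space. Convergence rates and infinite spaces would need further estimates.

## A Appendix

### A.1 Proof of Theorem 4.1

We begin with the usual calculation of the mean update [4]. Write
$$E_\theta G(\theta,\omega;\cdot,\cdot)=\Phi^TN_\theta\big(T_\theta(\Phi\omega)-\Phi\omega\big)=b_\theta-A_\theta\omega .$$
Its zeros are exactly the solutions of (4). Under $E_\theta$, both $y$ and $y'$ have law $\nu_\theta\ge\kappa$. So, for $q=\Phi v$, the Cauchy–Schwarz inequality gives
$$v^TA_\theta v=E_\theta\big[q(y)^2-\gamma q(y)q(y')\big]\ge(1-\gamma)E_\theta\big[q(y)^2\big]\ge c\|v\|^2,$$
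with $c>0$ independent of $\theta$. Thus $\omega^*(\theta)=A_\theta^{-1}b_\theta$ is the unique solution, and it is Lipschitz in $\theta$.

Now set
$$e_t=\omega_t-\omega^*(\theta_t),\qquad D_t=1+\|e_t\|^2,\qquad f_t(y,y')=\frac{2\,e_t^TG(\theta_t,\omega_t;y,y')}{D_t}.$$
Since $\omega^*(\theta_t)$ moves by $o(\alpha_t)$ per step,
$$e_{t+1}-e_t=\alpha_t\big(G(\theta_t,\omega_t;y_t,y_{t+1})+o(1)\big)=O(\alpha_t\sqrt{D_t}).$$
Expanding the square and using $\log u\le u-1$, we obtain
$$\log D_{t+1}-\log D_t\le\frac{D_{t+1}-D_t}{D_t}=\alpha_t\big(f_t(y_t,y_{t+1})+o(1)\big).\tag{8}$$

Because $G$ is affine in $\omega$, each $f_t(y,y')$ is a quadratic form in the unit vector $(1,e_t)/\sqrt{D_t}$, with coefficients continuous in $\theta_t$. This vector moves by at most $2\|e_{t+1}-e_t\|/\sqrt{D_t}=O(\alpha_t)$ per step. Hence $f_t=O(1)$ and $f_{t+1}-f_t=o(1)$, so Lemma A.1 applies. The mean of $f_t$ is
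$$E_{\theta_t}f_t=-2e_t^TA_{\theta_t}e_t/D_t\le-2c(1-1/D_t).$$

Fix $\ell>0$, and let $\eta=c(1-\exp(-\ell))/2$. Whenever $\log D_t>\ell$, this mean is at most $-4\eta$. By (8) and Lemma A.1, for all large $t$ with $\log D_t>\ell$,
$$\log D_{t+1}\le\log D_t-\eta\alpha_t+\alpha_t\zeta_t,$$
where $\sum\alpha_t\zeta_t$ converges a.s. Lemma A.2 gives $\limsup\log D_t\le\ell$ a.s. Taking $\ell=1,\frac12,\frac13,\dots$ shows that $e_t\to0$ a.s. ∎

### A.2 Stochastic Approximation Lemmas

**Lemma A.1 (fixed-lag averaging).** *Let $\theta_t\in U$ and $f_t:\mathcal Y^2\to\mathbb R$ be $\mathcal F_t$-measurable, with $f_t=O(1)$, $f_{t+1}-f_t=o(1)$ and $\theta_{t+1}-\theta_t=o(1)$. Let $w_t$ be deterministic weights with $\sum w_t^2<\infty$. For every $\eta>0$ there are random variables $\zeta_t$ such that $\sum w_t\zeta_t$ converges a.s. and, for all large $t$,*
$$f_t(y_t,y_{t+1})\le E_{\theta_t}f_t+\zeta_t+\eta .$$

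*Proof.* For a fixed $k$ and $t\ge k$, put
$$\zeta_t=f_t(y_t,y_{t+1})-E[f_t(y_t,y_{t+1})\mid\mathcal F_{t-k}].$$
Along each residue class modulo $k+1$, these are bounded martingale differences. So $\sum w_t\zeta_t$ is a sum of $k+1$ martingales bounded in $L^2$, and it converges a.s.

The conditional expectation is a finite sum over the possible values of $(y_{t-k+1},\dots,y_{t+1})$. Each term is a value of $f_t$ times $k+1$ transition probabilities. Replace $f_t$ by $f_{t-k}$ and each transition matrix by $P_{\theta_{t-k}}$. Since $k$ is fixed, this changes the sum by $o(1)$. Because $P_\theta^k(y,\cdot)\to\nu_\theta$ uniformly, we can choose $k$ so that the new sum is always within $\eta/2$ of $E_{\theta_{t-k}}f_{t-k}$. This last quantity equals $E_{\theta_t}f_t+o(1)$. ∎

**Lemma A.2 (last exit).** *Let $V_t\ge0$ be a real sequence with $\limsup(V_{t+1}-V_t)\le0$. Let $\sum u_t$ be a convergent series, and let $\eta,\ell>0$. If*
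$$V_{t+1}\le V_t-\eta\alpha_t+u_t$$
*for all large $t$ with $V_t>\ell$, then $\limsup V_t\le\ell$.*

*Proof.* We have $V_t\le\ell$ infinitely often, since otherwise $\sum\alpha_t=\infty$ would force $V_t\to-\infty$. If $n$ is large and $V_n>\ell$, let $j<n$ be the last time with $V_j\le\ell$. Then
$$V_n\le\ell+(V_{j+1}-V_j)+\sum_{j<t<n}u_t .$$
As $n\to\infty$ we have $j\to\infty$, so the right side has limit superior at most $\ell$. ∎

### A.3 Counterexamples to the Unrestricted Actor Theorem

Each example satisfies Assumptions 3.1, 3.2 and 4.1 and the stepsize conditions of Section 3, with entropy as the regularizer. None is used in the proofs above.

**Example 1: a biased critic keeps the actor away from $Z$.** Take $\gamma=0$, states $s\in\{1,2\}$ drawn independently and uniformly, and actions $a=(a_1,a_2)\in\{\pm1\}^2$. Let $U$ be the closed unit disc, and set
$$u(\theta)=\frac{2\theta}{1+\|\theta\|^2},\qquad \pi_\theta(a|s)=\frac14+\frac{\langle a,u(\theta)\rangle}{8},$$
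$$\phi(1,a)=(a_1,0)^T,\qquad\phi(2,a)=(0,a_2)^T,\qquad r(s,a)=(-1)^sL\,a_1a_2 .$$
Write $u^\perp=(-u_2,u_1)^T$. The mean action is $u/2$, so $E_\theta\phi=u/4$, $A_\theta=I/2$ and $\omega^*(\theta)=Lu^\perp/2$.

On the unit circle, $u(\theta)=\theta$ and the Jacobian of $u$ is $I-\theta\theta^T$. Every $\nabla\pi_\theta(a|s)$, and hence every value of $\psi$, is therefore tangent to the circle. A tangent step followed by $\Gamma$ lands on the circle, so $\|\theta_0\|=1$ implies $\|\theta_t\|=1$ for all $t$. On the circle,
$$h(\theta)=\tfrac L8\,\theta^\perp+\nabla H(\theta),$$
where the entropy $H$ of $\pi_\theta$ does not depend on $L$. For large $L$, this is a nonzero tangent vector at every point. So $h$ is not a gradient, and the circle contains no stationary point. On every sample path, no limit point of $\theta_t$ is stationary.

**Example 2: convergence to a stationary point fails even when $h=\nabla J$.** We adapt the classical spiral example for gradient descent; see [22]. Use polar coordinates $(\rho,\chi)$ on the closed unit disc $U$, and put $v=1/(1-\rho)$. Choose a smooth $F:\mathbb R^2\to[0,\frac14]$ that is positive exactly on the open disc, with
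$$\log F=-v+2\sin(v-\chi)\qquad\text{for }0.9\le\rho<1 .$$
All derivatives of $F$ vanish on the unit circle. In this annulus $\nabla F\ne0$, since $(\partial_v+\partial_\chi)\log F=-1$.

Take one state, actions $a=\pm1$, $\gamma=0$, $r(a)=a$, $\Phi=I$, $\omega_0=r$ and $\pi_\theta(a)=\frac12-aF(\theta)$. The critic is exact at all times. Also $h=\nabla J$ for $J=\sum_a\pi_\theta(a)(r(a)-\log\pi_\theta(a))$, the objective of [1]. Direct calculation gives
$$\psi=-\lambda\nabla F,\qquad \lambda=\frac{1-a(1+\log\pi_\theta(a))}{\pi_\theta(a)}\in(0,6).$$

Let $\Lambda$ be a Lipschitz constant of $\nabla F$. Take $\beta_t\le1/(12\Lambda)$ and $0<F(\theta_0)<\min_{\rho\le0.9}F$. Each step has length at most half the distance to the circle. Each is also a gradient descent step with stepsize below $1/\Lambda$, so $F(\theta_t)$ is nonincreasing. The iterates therefore stay in the annulus, where $h\neq0$, and a stationary limit would have to lie on the circle.

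Suppose there were such a limit, at angle $\chi^*$. Then $v_t\to\infty$, and
$$|v_{t+1}-v_t|\le12\beta_tv_t^2\|\nabla F(\theta_t)\|\to0 .$$
For large integers $j$, the sequence $v_t$ would pass within $o(1)$ of $\chi^*+2\pi j$, and later within $o(1)$ of $\chi^*+2\pi j+\pi/2$. Between these times $\log F$ would increase by $2-\pi/2+o(1)>0$, a contradiction.

**Example 3: irregular stepsizes can make the coupled critic diverge.** Take one state, actions $a\in\{-1,1,10\}$, $\phi(a)=a$, $r=0$, $\gamma=\frac12$ and $U=[0,1]$. Choose a smooth, strictly positive policy with $\pi_0$ nearly concentrated at $1$ and $\pi_1$ nearly concentrated at $10$. Choose its derivative to be a positive multiple of $(-2,1,1)$ at $\theta=0$ and of $(2,-1,-1)$ at $\theta=1$.

Start at a large even time $t_0$ with $\theta_{t_0}=0$. Let $\beta_t=1/t$, and let $\alpha_t=t^{-2/3}$ for odd $t$ and $\alpha_t=t^{-3/4}$ for even $t$. For every action, $a\,\partial_\theta\pi_\theta(a)$ is positive at $0$ and negative at $1$. So there is $M\ge1$ such that $\theta_t\in\{0,1\}$ and $\omega_t\ge Mt$ force $\theta_{t+1}=1-\theta_t$.

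Consider an auxiliary run, driven by the same random numbers, in which $\theta_t=t\bmod2$ is imposed. Its actions are independent, and
$$\omega_{t+1}=(1+\alpha_tX_t)\omega_t+O(\alpha_t),\qquad X_t=a_t\big(\tfrac12a_{t+1}-a_t\big).$$
For odd $t$, $EX_t$ is close to $4$. The series $\sum\alpha_t(X_t-EX_t)$ converges a.s., as a sum of two $L^2$-bounded martingales. Hence $S_n=\sum_{t_0\le t<n}\alpha_tX_t$ grows like a positive multiple of $n^{1/3}$, and $\inf_n(S_n-\log n)>-\infty$ a.s.

As long as $\omega_t\ge Mt$,
$$\log\omega_{t+1}\ge\log\omega_t+\alpha_tX_t-C(\alpha_t^2+\alpha_t/t),$$
and the subtracted terms have a finite sum $C'$. By induction, $\omega_t\ge Mt$ for all $t$ on the event
$$\inf_n(S_n-\log n)\ge C'+\log M-\log\omega_{t_0}.$$
This event has positive probability when $\omega_{t_0}$ is large. On it the auxiliary run coincides with the algorithm, so $\omega_t\to\infty$ and $\theta_t$ alternates between $0$ and $1$ forever.
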